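# Local Oracle Inequalities and Pointwise Adaptation for Bayesian Local Spatial Feature Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local spatial feature selection (LSFS) partitions a planar domain by cutting a random spanning tree, and fits a sparse regression in each cluster. Its existing theory requires piecewise constant coefficients. We prove that, with a logarithmic cluster penalty and a working variance above the noise variance, the posterior adapts locally to an arbitrary bounded truth. In every window simultaneously, its error is bounded by a constant multiple of the best kernel-weighted sparse approximation error, plus a squared logarithm. With polynomial features, a posterior draw matches at every location the bias–variance bound of a sparse local polynomial fit whose bandwidth and features are chosen by an oracle for that location. The loss is polylogarithmic when the working variance grows logarithmically, and is $n^{o(1)}$ for a fixed working variance and polynomially many features. One hyperparameter choice thus gives nearly minimax pointwise rates for the variable selection and nonparametric versions of LSFS, and pointwise guarantees for the semiparametric version. The proofs combine a hole-filling argument for posteriors with two estimates for uniform spanning trees.

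## 1 Introduction

### 1.1 Motivation

Huang, Peng, Sang and Lu (2026a) introduced LSFS to learn which genes predict a protein in which parts of a tissue. The domain is divided into contiguous clusters of free shape, and each cluster selects its own features. Features may be covariates or basis functions, so the method also performs nonparametric regression. In their simulations it uses small clusters where the truth is rough and large ones where it is smooth.

Their theory covers a fixed number of well-separated regions with constant coefficients. They leave open how to choose hyperparameters in the semiparametric and nonparametric settings, where no true finite partition exists.

Behind this lies a more basic question. The method is used to draw conclusions about particular places. *Is its accuracy at a place determined by the truth near that place?* A cluster may stretch across the domain, so complicated structure elsewhere could push thin arms and wrong coefficients into a simple region. A global contraction rate cannot exclude this, since it allows the whole error to be spent in one spot.

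### 1.2 Related work

**Spanning tree partitions.** These priors were developed by Teixeira et al. (2019) and Luo et al. (2021). Partition consistency was studied by Huang and Sang (2025), Huang et al. (2026a, 2026b) and Bhattacharyya and Sang (2026). These results concern a true partition, and give guarantees for integrated errors or cluster-level parameters.

**Spatial adaptation.** Matching an ideal local bandwidth is a classical goal (Lepski et al., 1997; Goldenshluger and Nemirovski, 1997). Adaptive sup-norm posterior rates are known for wavelet spike-and-slab priors and Bayesian CART (Hoffmann et al., 2015; Castillo and Ročková, 2021). The closest work is Ročková and Rousseau (2024), who prove uniform local adaptation for those priors and for interval partitions in one dimension, with sharper logarithmic factors than ours. Giordano et al. (2023) obtain pointwise rates for Pólya trees. In the plane, Pyeon et al. (2026) prove an oracle rate for triangulation splines in global empirical $L_2$ loss. We know of no pointwise adaptation theorem for a prior whose cells can be arbitrary connected planar sets.

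**Proof techniques.** Inflating the variance is a form of tempering, and we use the moment argument for fractional posteriors (Bhattacharya et al., 2019). Our recursion adapts the hole-filling method of Widman (1971), and deleting data to gain independence is the cavity idea of statistical physics. The elimination of small clusters is modeled on the density bounds of De Giorgi et al. (1989). The quadratic cost of spanning tree crossings goes back to Aizenman et al. (1999); we prove the version needed here with determinants, in the spirit of Fomin (2001).

### 1.3 Contributions

Theorem 1 is an oracle inequality in all windows at once. It assumes nothing about the design or the features, and only boundedness of the true mean. Theorem 2 is a pointwise oracle inequality for the whole coefficient vector. It allows spatially varying smoothness, spatially varying active sets and arbitrary discontinuities. Proposition 1 shows that the rates fail if the cluster penalty is polynomially large or the working variance is too small.

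Section 2 recalls the model and Section 3 states the results. All proofs are in the Supplementary Material.

## 2 Model

We observe $y_i=\mu_0(s_i)+\epsilon_i$ at $s_1,\dots,s_n\in\mathcal D=[0,1]^2$. The features consist of a vector $x_0$ that is always included and $q\ge1$ candidates $x_\dagger$. For $\nu\subseteq\{1,\dots,q\}$, let $x_\nu$ consist of $x_0$ and the candidates in $\nu$. Huang et al. (2026a) distinguish three settings.

- **Variable selection (VS):** $x_0=1$ and the candidates are covariates.
- **Semiparametric variable selection (SVS):** $x_0$ also contains basis functions of $s$.
- **Nonparametric regression (NR):** $x_0=1$ and the candidates are basis functions of $s$.

We use their model with the uniform spanning tree (UST) prior and no cap on the number of clusters. The working likelihood is $y_i\sim N(\mu(s_i),\sigma^2)$ with $\sigma$ prespecified.

### 2.1 The prior for the domain partition

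Divide $\mathcal D$ into $K^2$ equal square blocks, identified with the vertices $V=\{1,\dots,K\}^2$ of the nearest-neighbor grid $G$. Draw a UST of $G$, and draw $k$ from the Poisson($\lambda$) law restricted to $\{1,\dots,K^2\}$. Delete $k-1$ uniformly chosen tree edges. The components of the resulting forest $F$ are the clusters.

### 2.2 Priors for active sets and coefficients

Independently for each cluster $Q$, containing $n_Q$ observations, draw $\nu_Q$ with probability proportional to $e^{-|\nu|\alpha(n_Q)}\mathbb I(|\nu|\le q_{\max})$, where $\alpha\ge0$. Then draw
$$\theta_Q\sim N\{0,\gamma n\sigma^2(X^TX)^\dagger\},$$
where $X$ is the design matrix of $x_{\nu_Q}$ in $Q$. On $Q$, set $\mu=x_{\nu_Q}^T\theta_Q$. We write $\Pi$ for the prior and $\Pi(\cdot\mid\mathfrak D)$ for the posterior.

## 3 Theoretical results

### 3.1 Notations

Let $\Lambda=\log(1/\lambda)$, $d=\dim x_0+q_{\max}$, and $\mathcal F=\{x_\nu^T\theta:|\nu|\le q_{\max}\}$. Let $v_i$ be the block containing $s_i$ and $|u-v|$ the $\ell_\infty$ distance on $V$. A *window* is a set $B(v,h)=\{u\in V:|u-v|\le h\}$.

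The numbers $d,\gamma$, and $\sigma_0,\eta,m$ below, are fixed. Positive constants $c,C$ depend only on them and on the bounds in Assumptions 1 and 3. The constant $A$ is chosen sufficiently large, and $c,C$ do not depend on it. Throughout, $n$ is large. A statement holds *a posteriori* if, with probability at least $1-C/n$, its posterior probability is at least $1-1/n$.

### 3.2 Assumptions and main theorems

**Assumption 1.** Given the locations and features, the $\epsilon_i$ are independent, $\mathbb Ee^{t\epsilon_i}\le e^{\sigma_0^2t^2/2}$ for all real $t$, and $\max_i|\mu_0(s_i)|\le C$.

**Assumption 2.** The hyperparameters satisfy

- 2.1. $2\le K\le n$;
- 2.2. $\Lambda\ge A\{\log(nq)+\sup_{0\le x\le n}\alpha(x)\}$;
- 2.3. $\sigma\ge(1+\eta)\sigma_0$ for some $\eta>0$.

The noise may be heteroscedastic and non-Gaussian. Assumption 2.3 agrees with the practice in Huang et al. (2026a) of using the total variance of the response as $\sigma^2$. Define
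$$\mathcal E(v,h)=\Lambda^2+\frac1{\sigma^2}\min_{f\in\mathcal F}\sum_{i=1}^n(1+\eta)^{-|v_i-v|/h}\{\mu_0(s_i)-f(s_i)\}^2 .$$

**Theorem 1.** *Under Assumptions 1 and 2, the following hold a posteriori, simultaneously for all $v\in V$ and all integers $1\le h\le K$.*

1. $\sum_{i:\,v_i\in B(v,h)}\{\mu(s_i)-\mu_0(s_i)\}^2\le C\sigma^2\mathcal E(v,h)$.
2. *At most $C\mathcal E(v,h)/\Lambda$ clusters meet $B(v,h)$.*
3. *Every cluster that meets $B(v,h/2)$ and is not contained in $B(v,h)$ has at least $ch^2/\mathcal E(v,h)$ blocks in $B(v,h)$.*

The effect of distant structure on these bounds decays exponentially. Pointwise conclusions require conditions on the design.

**Assumption 3.** There is a covariate vector $z$ with at most $q+d$ entries, possibly including an intercept, such that:

- 3.1. Each feature is an entry of $z$ times a polynomial in $s$ of degree at most $m$.
- 3.2. $\mu_0=z^T\beta_0$ for a function $\beta_0$ with $\sup_s\|\beta_0(s)\|_1\le C$.
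- 3.3. The pairs $(s_i,z_i)$, where $z_i=z(s_i)$, are independent. Each $s_i$ has a density between $c$ and $C$, $\|z_i\|_\infty\le C$, and $\mathbb E\{(u^Tz_i)^2\mid s_i\}\ge c\|u\|_2^2$ for all $u$ with at most $2d$ nonzero entries.

**Assumption 4.** $n/\Lambda^3\le K^2\le n/\{A\log(nq)\}$.

Assumption 3.1 covers VS, and covers SVS and NR with polynomial bases. It also allows polynomially varying slopes. Assumption 3.3 is the analogue of the design conditions of Huang et al. (2026a).

Collecting terms writes each member of $\mathcal F$ as $z^TP$, where $P$ is a vector of polynomials with at most $d$ nonzero entries. Let $\mathcal P$ be the set of these vectors. A posterior draw defines a coefficient field $\beta(s)=P_Q(s)$ for $s\in Q$. Put
$$\operatorname{bias}(s,H)=\min_{P\in\mathcal P}\ \sup_{t\in\mathcal D:\ \|t-s\|_\infty\le H}\|\beta_0(t)-P(t)\|_1,$$
$$\rho_n(s)=\inf_{0<H\le1}\Big\{\operatorname{bias}(s,H)+\frac{\sigma}{H\sqrt n}\Big\}.$$
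Thus $\rho_n(s)$ is the bias–variance benchmark of an oracle that chooses the bandwidth, covariates and bases separately for each $s$.

**Theorem 2.** *Under Assumptions 1–4, a posteriori,*
$$\|\beta(s)-\beta_0(s)\|_1\le L_n\,\rho_n(s)\quad\text{for all }s\in\mathcal D,\qquad L_n=\Lambda^{C\{1+\log\Lambda/\log(\sigma/\sigma_0)\}}.$$
*Moreover, for all $s$, the cluster containing $s$ has area at least $\sigma^2/\{nL_n^2\rho_n^2(s)\}$.*

**Remark 1.** If $\log q=o(n)$, an admissible choice in all three settings is
$$\alpha\equiv\log(nq),\qquad \Lambda=2A\log(nq),\qquad K=\lfloor\sqrt{n/\Lambda}\rfloor .$$
Taking $\sigma^2=\sigma_0^2\Lambda$ makes $L_n$ a fixed power of $\log(nq)$. For fixed $\sigma$ and polynomial $q$, we have $L_n=\exp\{O((\log\log n)^2)\}$. No knowledge of smoothness or of the number of regions is used.

**Corollary 1.** *Suppose also that $\Lambda$ and $\sigma$ are bounded by powers of $\log n$. The following hold a posteriori.*

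1. *At every $s$ for which $\operatorname{bias}(s,H)\le CH^{r(s)}$ for $H<w(s)$, with $r(s)\in(0,\infty]$ and $w(s)\in(0,1]$,*
$$\|\beta(s)-\beta_0(s)\|_1\le n^{o(1)}\Big\{n^{-r(s)/(2r(s)+2)}+\frac1{w(s)\sqrt n}\Big\},$$
*where $o(1)$ is uniform in $s$ and the first term is $n^{-1/2}$ if $r(s)=\infty$.*
2. *For every $s$ and $t\ge L_n\rho_n(s)$, the set $\{l:|\beta_l(s)|>t\}$ contains all $l$ with $|\beta_{0,l}(s)|>2t$ and no $l$ with $\beta_{0,l}(s)=0$.*

**Remark 2.** In NR with all monomials of degree at most $m$ available, $r(s)$ is the local Hölder smoothness, capped at $m+1$. The rate $n^{-r/(2r+2)}$ is the minimax pointwise rate (Stone, 1980). In VS with true active sets of size at most $q_{\max}$, we may take $r(s)=\infty$ and $w(s)$ the distance to the nearest jump. If the nonzero coefficients are bounded away from zero, thresholding at $1/\log n$ then errs only within distance $n^{-1/2+o(1)}$ of the jumps. The same holds for the slopes in SVS with a Hölder spatial effect. The regions need not be connected or have boundaries of finite length.

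The last result shows why the hyperparameters matter.

**Proposition 1.** *Under Assumptions 1, 2.1 and 2.2, there is $c_0>0$ with the following properties.*

1. *If Assumption 2.3 holds and $\sum_i\mu_0^2(s_i)\le c_0\sigma^2\Lambda$, then $\Pi(k=1\mid\mathfrak D)\to1$ in probability. Consequently, in NR under Assumption 3 with $\Lambda\le n$, the sup-norm contraction rate over an $r$-Hölder ball is no faster than $(\Lambda/n)^{r/(2r+2)}$.*
2. *Suppose $x_0=1$, $q_{\max}=0$, $\mu_0=0$, $\epsilon_i\sim N(0,\sigma_0^2)$, $\Lambda\le K^2$, and Assumptions 3 and 4 hold. For fixed $\sigma\le c_0\sigma_0$, $\Pi\{n^{-1}\sum_i\mu^2(s_i)\ge c\Lambda^{-3}\mid\mathfrak D\}\to1$ in probability.*

**Remark 3.** By part 1, nearly minimax pointwise rates require $\Lambda=n^{o(1)}$. The conditions designed for VS in Huang et al. (2026a) force $\Lambda\gg\max(K^2,n/K)\ge n^{2/3}$. Used in NR with $\sigma$ as in Assumption 2.3, they would give at best the cube root of the optimal rate. By part 2, a logarithmic penalty requires some lower bound on $\sigma/\sigma_0$.

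## Conclusion

Although its clusters can take any connected shape, the LSFS posterior is nearly as accurate at each place as an oracle-tuned local fit. This provides a hyperparameter rule for the SVS and NR settings.

Several questions remain. We do not treat $\sigma=\sigma_0$ or the random minimum spanning tree prior, and we do not claim that $L_n$ is sharp. In SVS, our bound for the slopes is the nonparametric one. The results concern the exact posterior, and do not address MCMC mixing or recovery of the number of regions.

# Supplementary Material

## S.1 Preliminaries

We use three facts about the UST $T$ of a finite connected multigraph (Lyons and Peres, 2016, Chapters 4 and 10).

- **(F1)** Given that $T$ contains a specified forest, the rest is a UST of the contracted graph. The path of $T$ from $x$ to $y$ is distributed as the loop erasure of simple random walk from $x$ stopped at $y$ (Wilson's algorithm).
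- **(F2)** Increasing functions of disjoint edge sets are nonpositively correlated (Feder–Mihail).
- **(F3)** The restriction of $T$ to a connected subgraph is stochastically dominated by the UST of that subgraph.

Write $\tau(U)$ for the number of spanning trees on $U\subseteq V$, $F|_U$ for the restriction of $F$ to $U$, and $k(F)$ for its number of components.

We condition on the design. A *state* is a forest together with its cluster parameters. A *function of the state* may depend on the design and on $\mu_0$, but not on the noise.

Fix $f\in\mathcal F$, chosen without using the noise, and put $b=\mu_0-f$. For $D\subseteq V$, define
$$\ell_i(\mu)=\frac{\{y_i-f(s_i)\}^2-\{y_i-\mu(s_i)\}^2}{2\sigma^2},\quad \ell_D=\sum_{v_i\in D}\ell_i,\quad \|g\|_D^2=\frac1{\sigma^2}\sum_{v_i\in D}g^2(s_i).$$
An omitted argument is the mean $\mu$ of the state. Posterior expectation is $\langle\cdot\rangle=Z^{-1}\int(\cdot)\,e^{\ell_V}d\Pi$.

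Let $M(Q)$ be the integral of $e^{\ell_Q}$ under the prior for $(\nu_Q,\theta_Q)$, and let $\hat\ell(Q)=\max_{g\in\mathcal F}\ell_Q(g)\ge0$. Then
$$Z=\sum_FW(F),\qquad W(F)=\Pi(F)\prod_QM(Q).$$
By Assumption 1, the event $\mathcal A=\{\sum_iy_i^2\le Cn\}$ has probability at least $1-e^{-n}$. Since $e^{\Lambda/8}\ge2K^2$, summing over all edge sets $S$ gives
$$\sum_Se^{-\Lambda|S|/8}\le e.\tag{S.1}$$

**Lemma S.1.** *(a) $\Pi(F)$ depends only on the partition. Deleting one edge of $F$ multiplies it by a factor in $[e^{-9\Lambda/8},e^{-7\Lambda/8}]$.*

*(b) On $\mathcal A$, $M(Q)\ge e^{\hat\ell(Q)-\Lambda/8}$ for all $Q$.*

*Proof.* (a) If $F$ has $k$ components, then
$$\Pi(F)=\Pi(k)\,\frac{\tau(G/F)}{\tau(V)}\binom{K^2-1}{k-1}^{-1},$$
where $G/F$ is the contracted multigraph without loops. Deleting an edge $e$ multiplies this by $\lambda k/\{(k+1)(K^2-k)p_e\}$, where $p_e$ is the probability that the UST of $G/(F-e)$ contains $e$. By (F1), $p_e\ge1/(2K^2)$. So the factor lies between $\lambda/(2K^2)$ and $2K^2\lambda$.

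(b) An active set attaining $\hat\ell(Q)$ has prior probability at least $(q+1)^{-q_{\max}}e^{-q_{\max}\alpha(n_Q)}$. If $\mathsf H$ is its hat matrix, Gaussian integration over $\theta_Q$ gives
$$e^{\hat\ell(Q)}(1+\gamma n)^{-\operatorname{rank}(\mathsf H)/2}\exp\Big\{-\frac{\|\mathsf Hy_Q\|_2^2}{2\sigma^2(1+\gamma n)}\Big\}.$$
The last factor is bounded below on $\mathcal A$. Now use Assumption 2.2. ∎

## S.2 Two estimates for uniform spanning trees

**Lemma S.2 (few crossings).** *Let $U\subseteq V$ be connected and contain a rectangle $R$ with $w$ columns and $h+1\ge2$ rows. For the UST of $U$, let $N$ be the largest number of vertex-disjoint tree paths in $R$ from the bottom row to the top row. Then, for $t\ge\log n$,*
$$\log\mathbb Ee^{tN}\le C(1+w/h)t^2.$$

*Proof.* By (F3), assume $U=R$. Let $\mathbf a$ and $\mathbf b$ be $j$-subsets of the bottom and top rows. Let $\phi(\mathbf a,\mathbf b)$ count the spanning forests with $j$ trees, each containing exactly one point of $\mathbf a$ and one of $\mathbf b$.

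Let $L$ be the Laplacian of $R$. The all-minors matrix tree theorem (Chaiken, 1982) says that the minor $\det L[\mathbf a^c,\mathbf b^c]$ equals, up to an overall sign, the sum over these forests of the sign of the induced matching. By planarity only the order-preserving matching occurs. Jacobi's complementary minor identity therefore gives
$$\phi(\mathbf a,\mathbf b)=\lim_{\varepsilon\downarrow0}\det(L+\varepsilon I)\,\big|\det\{(L+\varepsilon I)^{-1}[\mathbf b,\mathbf a]\}\big|.$$

Write $L=L_w\otimes I+I\otimes L_{h+1}$ in terms of path Laplacians. The top-by-bottom block of $(L+\varepsilon I)^{-1}$ is $g(L_w+\varepsilon I)$, where $g$ is the decreasing function
$$g(x)=\frac1{\det(L_{h+1}+xI)}=\frac{\sinh\xi}{x\sinh\{(h+1)\xi\}}\le\frac{e^{-h\xi}}x,\qquad x=4\sinh^2(\xi/2).$$
The eigenvalues of $L_w$ are $x_l=4\sin^2\{\pi l/(2w)\}$ for $0\le l<w$. For $l\ge1$ we have $x_l\ge w^{-2}$ and $\xi_l\ge l/w$. By the matrix tree theorem, $\det(L+\varepsilon I)g(\varepsilon)\to w\tau(R)$. A $j\times j$ minor is at most the product of the $j$ largest singular values, so
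$$\phi(\mathbf a,\mathbf b)\le\tau(R)\,w^{2j}e^{-hj(j-1)/(2w)}.$$

A tree with $j$ disjoint crossings becomes such a forest after deleting $j-1$ suitable edges. There are at most $w^{2j}(2K^2)^j$ choices of endpoints and edges. Hence
$$\mathbb P(N\ge j)\le n^{7j}e^{-h(j-1)^2/(2w)}.$$
Since $N\le n$, completing the square gives $\mathbb Ee^{tN}\le1+n\exp(8t+32t^2w/h)$. ∎

Call a path in $B(v,h)$ *radial* if it runs from a block at distance at most $h/2$ from $v$ to one at distance $h$. Let $\Theta_{v,h}(F)$ be the maximum of $h^2/|Q|$ over components $Q$ of $F|_{B(v,h)}$ containing a radial path, or zero if there are none. Here $|Q|$ counts blocks.

**Lemma S.3 (no thin arms).** *There is $c_1>0$ with the following property. For every connected $U\supseteq B(v,h)$, there is a function $\Xi(T)\ge0$ of its UST with $\mathbb Ee^{\Xi}\le n^5$ and*
$$c_1\Theta_{v,h}(F)\le\Xi(T)+k(F)\quad\text{for every spanning forest }F\subseteq T.$$

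*Proof.* Fix a radial path $\zeta$ and an integer $1\le w\le h/10$, and set $I=\lfloor h/(10w)\rfloor\ge h/(20w)$. For $i\le I$, let $o_i$ be the first block of $\zeta$ at distance $\lceil h/2\rceil+5w(i-1)$ from $v$. The boxes $B(o_i,2w)$ are disjoint and lie in $B(v,h)$. Let $Y_i\le25w^2$ count the blocks of the $i$th box that $T$ joins to $\zeta$ within that box.

*Step 1: $\mathbb E(Y_i\mid\zeta\subseteq T)\ge2c_2w^2$ for some $c_2>0$.* Let $u_x>0$ be the probability that random walk on $U$ from a block $x$ of the box hits $\zeta$ before leaving the box. By (F1), the expectation is at least $\sum_xu_x$.

We bound $u$ using the logarithmic test function of Moser (1961). Let $\varphi_x=\min\{1,(2-|x-o_i|/w)_+\}$. On the support of $\varphi$, we have $\sum_{y\sim x}(u_x-u_y)\ge0$. Multiplying by $\varphi_x^2/u_x$ and summing gives, with sums over edges of the box,
$$\sum_{xy}\Big(\varphi_x\sqrt{u_y/u_x}-\varphi_y\sqrt{u_x/u_y}\Big)^2\le\sum_{xy}(\varphi_x-\varphi_y)^2\le50.$$
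Consequently $\sum(\log u_x-\log u_y)^2\le50$ over the edges of $B(o_i,w)$.

The path $\zeta$ meets $w+1$ rows, or $w+1$ columns, of $B(o_i,w)$. At least half of these lines contribute at most $100/(w+1)$ each to the last sum. Each line has between $w+1$ and $2w+1$ blocks, including one where $u=1$. By Cauchy–Schwarz, $(\log u)^2\le200$ along each such line. Thus $u\ge e^{-15}$ on at least $w^2/2$ blocks.

*Step 2: concentration.* Given $\zeta\subseteq T$, the $Y_i$ are increasing functions of disjoint edge sets. By (F1) and (F2), Hoeffding's inequality applies to them:
$$\mathbb P\Big(\sum_iY_i<c_2Iw^2\,\Big|\,\zeta\subseteq T\Big)\le e^{-c_3h/w}.$$
Call $w$ *bad* if this event occurs for some radial path of $T$. A tree contains at most $n^4$ paths, so $\mathbb P(w\text{ is bad})\le n^4e^{-c_3h/w}$. Let $\Xi_0$ be the largest $h/w$ over bad $w$, or zero if none is bad. Then $\Xi=c_3\Xi_0$ satisfies $\mathbb Ee^\Xi\le n^5$.

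*Step 3: forests.* Let $F\subseteq T$ have $k$ components, and let $Q$ be a component of $F|_{B(v,h)}$ containing a radial path. Put $w=\lfloor h/\{C_2(\Xi_0+k)\}\rfloor$ with $C_2$ large. If $w=0$, then $|Q|\ge h/2$ gives $h^2/|Q|\le2C_2(\Xi_0+k)$. Otherwise $w$ is not bad and $I\ge C_2k/20$. The edges of $T\setminus F$ affect at most $k$ boxes, so
$$|Q|\ge c_2Iw^2-25kw^2\ge chw\ge \frac{c'h^2}{\Xi_0+k}.\qquad∎$$

## S.3 Removing the data from a window

Multiplying by $e^{-\ell_D}$ removes the observations in $D$ from the posterior. The next lemma compares the effects of doing so in two nested sets.

**Lemma S.4.** *Let $1+\eta\le p\le\sigma/\sigma_0$ and $a=1-1/p$. Let $D\subseteq D'$ be fixed sets of blocks. Each of the following holds with probability at least $1-n^{-10}$.*

*(a) For a given bounded function $\Psi\ge0$ of the state,*
$$\big\langle\Psi e^{c\|\mu-f\|_D^2}\big\rangle\le n^{10}e^{C\|b\|_D^2}\big\langle\Psi e^{-\ell_D}\big\rangle.$$

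*(b) Let $\Omega$ be a given set of states, and let $U,\mu',R,R'$ be given functions of the state, with $R,R'$ bounded. Suppose $D\subseteq U\subseteq D'$ and $\|\mu'-f\|_U^2\le\kappa$ on $\Omega$. Then*
$$\begin{aligned}\log\big\langle\mathbb I_\Omega e^{-\ell_D+aR}\big\rangle\le{}&a\log\big\langle\mathbb I_\Omega e^{\ell_U(\mu')-\ell_U(\mu)+R-R'/p}\big\rangle+\frac1p\log\big\langle\mathbb I_\Omega e^{-\ell_{D'}+aR'}\big\rangle\\&+C\big(\|b\|_{D'}^2+\kappa+\log n\big).\end{aligned}$$

*Proof.* Suppose $g$ depends only on the state and the noise in $D$, and $\mathbb Ee^g\le e^{M}$ for each state with $\Psi>0$. The probability measure proportional to $\Psi e^{\ell_{V\setminus D}}d\Pi$ is independent of the noise in $D$. By Fubini's theorem and Markov's inequality, with probability at least $1-n^{-10}$,
$$\big\langle\Psi e^{-\ell_D+g}\big\rangle\le n^{10}e^M\big\langle\Psi e^{-\ell_D}\big\rangle.\tag{S.2}$$

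For a fixed state and observation $i$, write $\Delta=\mu-f$ and $\Delta'=\mu'-f$, with all functions evaluated at $s_i$. Then $2\sigma^2\ell_i(\mu)=2(\epsilon_i+b)\Delta-\Delta^2$. For $0\le u,u'\le p$, Assumption 1 gives
$$\begin{aligned}2\sigma^2\log\mathbb Ee^{u\ell_i(\mu)-u'\ell_i(\mu')}&\le p^{-2}(u\Delta-u'\Delta')^2+2b(u\Delta-u'\Delta')-u\Delta^2+u'\Delta'^2\\&\le u\{2|\Delta|(|b|+|\Delta'|)-a\Delta^2\}+2p\Delta'^2+2p|b\Delta'|\\&\le Cp(b^2+\Delta'^2)-ua\Delta^2/2,\end{aligned}\tag{S.3}$$
where we used $a\ge\eta/(1+\eta)$.

For (a), apply (S.2) with $g=\ell_D+c\|\mu-f\|_D^2$, using (S.3) with $p=1+\eta$, $u=1$ and $\mu'=f$.

For (b), set $g=p\ell_{U\setminus D}(\mu)+\ell_{D'\setminus U}(\mu)-(p-1)\ell_U(\mu')$. Checking separately on $D$, $U\setminus D$ and $D'\setminus U$ shows that
$$-\ell_D+aR=a\{\ell_U(\mu')-\ell_U(\mu)+R-R'/p\}+p^{-1}\{-\ell_{D'}+aR'+g\}.$$
Apply Hölder's inequality with exponents $1/a$ and $p$. By (S.3), $\log\mathbb Ee^g\le Cp(\|b\|_{D'}^2+\kappa)$ on $\Omega$. So (S.2), applied to $D'$, removes $g$ from the second factor. ∎

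## S.4 Proof of Theorem 1

Fix $v$, $h$ and $f$. Let $k_{v,h}$ count the components meeting $B(v,h)$. Let $\mathcal E_f$ be the expression defining $\mathcal E(v,h)$, evaluated at $f$.

**Lemma S.5.** *On $\mathcal A$, outside an event of probability at most $2n^{-9}$,*
$$\log\big\langle e^{-\ell_{B(v,h)}}\big\rangle\le C\mathcal E_f,\tag{S.4}$$
$$\Pi\big\{\|\mu-f\|^2_{B(v,h)}+\Lambda k_{v,h}+\Theta_{v,h}>C\mathcal E_f\,\big|\,\mathfrak D\big\}\le n^{-10}.\tag{S.5}$$

*Proof.* Take $p=1+\eta$ and $B_j=B(v,(j+1)h)$ for $j\ge0$. For $j\ge1$, consider each side of the rectangle $B_j$ that is not on the boundary of the grid, and the strip formed by the $h+1$ outermost lines of $B_j$ on that side. Let $N_j(F)$ be the sum, over these at most four strips, of the largest number of vertex-disjoint paths of $F$ within the strip from its innermost line to its outermost line. Put
$$R_0=\tfrac12\Lambda k_{v,h}+c_1\Theta_{v,h},\qquad R_j=6p\Lambda N_j\quad(j\ge1).$$

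*Step 1: cutting out a region.* Fix $j\ge0$. By Menger's theorem, some set of at most $N_{j+1}$ blocks meets every crossing by $F$ of the strips of $B_{j+1}$. Choose one by a fixed rule and delete all edges at those blocks. Let $U=U(F)$ consist of the blocks still joined to $B_j$.

Any path from $B_j$ that leaves $B_{j+1}$ first crosses a strip. So $B_j\subseteq U\subseteq B_{j+1}$, and $U$ is connected in $G$. The set $S$ of edges of $F$ between $U$ and $V\setminus U$ satisfies $|S|\le4N_{j+1}$.

Let $F'$ consist of $F|_{V\setminus U}$ and any spanning tree of $U$. We claim that
$$\Pi(F)\int e^{\ell_{V\setminus U}}\,d\Pi(\cdot\mid F)\le W(F')\exp\big\{\Lambda+\tfrac54\Lambda|S|-\tfrac78\Lambda k(F|_U)\big\}.\tag{S.6}$$
The partition of $F'$ arises from that of $F$ by $|S|$ splits and $k(F|_U)-1$ merges. Lemma S.1(a) therefore gives
$$\Pi(F)\le\Pi(F')\exp\big[\tfrac98\Lambda|S|-\tfrac78\Lambda\{k(F|_U)-1\}\big].$$
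Clusters disjoint from $U$ contribute their factors $M(Q)$ to the integral. There are at most $|S|$ other components $Q$ of $F|_{V\setminus U}$, and for each we use $e^{\ell_Q}\le e^{\hat\ell(Q)}\le e^{\Lambda/8}M(Q)$. Finally, $1\le e^{\Lambda/8}M(U)$. This proves (S.6).

*Step 2: summing over forests.* The forest $F$ is determined by $(U,F|_{V\setminus U},S,F|_U)$. In $F'$, the set $U$ is the cluster containing $v$, so
$$\sum_{(U,\,F|_{V\setminus U})}\tau(U)W(F')\le Z.$$
Also $R_j(F)\le R_j(F|_U)$ and $R_{j+1}/p\ge\frac32\Lambda|S|$. Summing (S.6) and using (S.1) for $S$ gives
$$\big\langle e^{-\ell_U+R_j-R_{j+1}/p}\big\rangle\le e^{\Lambda+1}\max_{U}\frac1{\tau(U)}\sum_{F_1}e^{R_j(F_1)-7\Lambda k(F_1)/8}.$$
The maximum is over connected $U\supseteq B_j$, and $F_1$ runs over the spanning forests of $U$.

Every $F_1$ is contained in a spanning tree $T$ of $U$. For any such $T$,
$$R_j(F_1)\le\Phi_j(T)+\tfrac34\Lambda k(F_1),$$
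where $\Phi_0=\Xi$ by Lemma S.3, and $\Phi_j=R_j$ for $j\ge1$ by monotonicity. By (S.1), $\sum_{F_1\subseteq T}e^{-\Lambda k(F_1)/8}\le e$. The maximum is thus at most $e\max_U\mathbb Ee^{\Phi_j(T)}$, with $T$ uniform.

The strips of $B_j$ have length at most $2(j+1)h+1$. Lemma S.3 for $j=0$, and Lemma S.2 with Hölder's inequality over the strips for $j\ge1$, give
$$\log\big\langle e^{-\ell_U+R_j-R_{j+1}/p}\big\rangle\le C(j+1)\Lambda^2.\tag{S.7}$$

*Step 3: iteration.* Let $X_j=\log\langle e^{-\ell_{B_j}+aR_j}\rangle$. Apply Lemma S.4(b) with $\mu'=f$ and $\Omega$ the set of all states. Since $\ell_U(f)=0$, (S.7) yields
$$X_j\le p^{-1}X_{j+1}+C\{(j+1)\Lambda^2+\|b\|^2_{B_{j+1}}\}.$$
For $j\ge K$, we have $B_j=V$ and $R_j=0$. Hence $X_j$ is eventually a finite constant, and only $K+1$ exceptional events are involved. Iterating,
$$X_0\le C\sum_{j\ge0}p^{-j}\{(j+1)\Lambda^2+\|b\|^2_{B_{j+1}}\}\le C\mathcal E_f,$$
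because observation $i$ enters the $j$th term only when $j\ge|v_i-v|/h-2$.

Since $R_0\ge0$, (S.4) follows. Lemma S.4(a) with $\Psi=e^{aR_0}$ gives $\langle e^{c\|\mu-f\|^2_{B_0}+aR_0}\rangle\le e^{C\mathcal E_f}$. Markov's inequality gives (S.5). ∎

To prove Theorem 1, apply (S.5) in each of the at most $n^3$ windows, with $f$ the minimizer defining $\mathcal E(v,h)$. Take a union bound and use $\|b\|^2_{B(v,h)}\le C\mathcal E(v,h)$. For part 3, note that such a cluster contains a radial path of $F$. ∎

## S.5 Proofs of Theorem 2 and Corollary 1

Theorem 1 still allows very small clusters with large errors. We exclude them with a second recursion, which merges clusters and never cuts them.

**Lemma S.6 (merging).** *Let $S=S(F)$ be a set of edges outside $F$ such that $F\cup S$ is a forest. Let $\mu'$ be a function of the state that equals $\mu$ on the clusters not touched by $S$, and equals a single member of $\mathcal F$ on each merged cluster. On $\mathcal A$,*
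$$\big\langle e^{\ell_V(\mu')-\ell_V(\mu)+\Lambda|S|/2}\big\rangle\le e.$$

*Proof.* There are at most $|S|$ merged clusters $Q$, and on each $e^{\ell_Q(\mu')}\le e^{\Lambda/8}M(Q)$. Also $\Pi(F)\le e^{-7\Lambda|S|/8}\Pi(F\cup S)$. The left side is therefore at most $Z^{-1}\sum_FW(F\cup S)e^{-\Lambda|S|/4}$. The map $F\mapsto(F\cup S,S)$ is injective, so (S.1) applies. ∎

**Lemma S.7 (design).** *Under Assumptions 3 and 4, with probability at least $1-1/n$, every block $u$ contains at most $Cn/K^2$ observations and satisfies*
$$\sum_{v_i=u}\{z_i^TP(s_i)\}^2\ge cn\int_u\|P\|_2^2$$
*for all polynomial vectors $P$ of degree at most $m$ with at most $2d$ nonzero entries.*

*Proof.* Fix a block and a support, and expand $P$ in polynomials orthonormal under $K^2\int_u$. The Gram matrix is a sum of independent positive semidefinite matrices of bounded dimension and bounded norm. Its mean has least eigenvalue at least $cn/K^2$. By the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1), its least eigenvalue is below half this value with probability at most $Ce^{-cn/K^2}$. The counts satisfy a scalar Chernoff bound. Take a union bound over blocks and supports, using $n/K^2\ge A\log(nq)$. ∎

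We condition on such a design. We also use the Remez inequality of Brudnyi and Ganzburg (1973): if $E$ is a measurable subset of a planar convex body $B$ and $P$ is a polynomial of degree at most $m$, then $\sup_B|P|\le(8|B|/|E|)^m\sup_E|P|$, where $|\cdot|$ denotes area. Applying it to the half of $E$ where $P^2$ is smallest gives
$$\sup_BP^2\le C\Big(\frac{|B|}{|E|}\Big)^{2m}\frac1{|E|}\int_EP^2.\tag{S.8}$$

**Proof of Theorem 2.** Fix a block $v$. Choose $s_v\in v$ and $H'\in(0,1]$ such that
$$\delta:=\operatorname{bias}(s_v,H')+\frac{\sigma}{H'\sqrt n}\le2\inf_{s\in v}\rho_n(s).$$
Let $P^*$ attain this bias, and set $H=\sigma/(\delta\sqrt n)\le H'$. Since $0\in\mathcal P$, we have $\|\beta_0-P^*\|_1\le\min(\delta,C)$ within distance $H$ of $s_v$. Put
$$p=\frac{\sigma}{\sigma_0},\quad\Gamma=\lceil\Lambda^{2m+2}\rceil,\quad J=\Big\lceil\frac{2\log\Lambda}{\log p}\Big\rceil,\quad L=\Lambda^2\Gamma^{2J},\quad h_0=\lfloor KH/L\rfloor.$$
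We show that the error on $v$ is at most $C\Lambda^{3/2}L\delta$, and that the cluster containing $v$ has area at least $c(H/L)^2$. Both claims of the theorem then follow.

*Step 1: the case $h_0=0$.* Apply (S.5) with $f=0$ and $h=1$. Here $\mathcal E_f\le\Lambda^2+Cn/K^2\le C\Lambda^3$. Lemma S.7 and (S.8) give $\sup_v\|\beta\|_1\le C\Lambda^{3/2}\sigma K/\sqrt n$. By Assumption 4, the same bound holds for $\beta_0$. Now $\sigma K/\sqrt n=KH\delta<L\delta$, and one block has area $K^{-2}>(H/L)^2$. This settles the case.

*Step 2: long clusters are accurate.* From now on let $h_0\ge1$ and $f=z^TP^*$. Set $h_j=h_0\Gamma^{2j}$ and $D_j=B(v,h_j)$ for $0\le j\le J$. Note that $h_J\le KH/\Lambda^2$. For $1\le h\le h_J$,
$$\sigma^{-2}\sum_i(1+\eta)^{-|v_i-v|/h}b^2(s_i)\le C.\tag{S.9}$$
Indeed, at most $CnH^2$ observations lie within distance $H$ of $s_v$, and each has $b^2\le C\sigma^2/(nH^2)$. The others have weight at most $(1+\eta)^{-\Lambda^2/2}$. For these, $b^2\le Cn^{4m}$ by the Remez inequality, because $H\ge1/n$.

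Let $\Omega$ be the set of states satisfying
$$\|\mu-f\|^2_{B(v,h)}+\Theta_{v,h}\le C\Lambda^2\quad\text{for all integers }1\le h\le h_J.$$
This set does not depend on the noise. By (S.5) and (S.9), $\Pi(\Omega^c\mid\mathfrak D)\le n^{-9}$.

On $\Omega$, consider a cluster $Q$ that meets $B(v,h/2)$ and leaves $B(v,h)$, with $h\le h_J$. It has at least $ch^2/\Lambda^2$ blocks in $B(v,h)$. By Lemma S.7, the integral of $\|P_Q-P^*\|_2^2$ over them is at most $C\sigma^2\Lambda^2/n$. So (S.8) gives
$$\sup_{B(v,h)}\|P_Q-P^*\|_1\le\frac{C\Gamma\sigma K}{h\sqrt n}.\tag{S.10}$$
In particular, using $P_Q$ on any block of $B(v,h)$ contributes at most $C\Gamma^2/h^2$ to the squared distance from $f$ in the norm of Section S.1.

*Step 3: a merging rule.* For $j<J$, let $\mathcal C_j$ be the set of clusters that meet $D_j$ and are contained in $B(v,\Gamma h_j)$. This window is not all of $V$, so each such cluster has a neighbor. Let it point to one, chosen by a fixed rule.

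The pointers form connected groups of at least two clusters. Each group has at most one member outside $\mathcal C_j$, because a connected group of size $N$ needs at least $N-1$ pointers. Merge each group by adding grid edges, and let $S$ be the set of added edges. Define $\mu'$ as follows.

- If a group has a member $Q'$ not contained in $D_{j+1}$, reassign its other members to $P_{Q'}$. These all belong to $\mathcal C_j$.
- Otherwise, reassign all its members to $P^*$.

Elsewhere put $\mu'=\mu$. Let $U$ be the union of $D_j$ and the reassigned clusters. Then $D_j\subseteq U\subseteq D_{j+1}$ and $\mu'=\mu$ outside $U$.

We claim that $\|\mu'-f\|_U^2\le C$ on $\Omega$. There are three kinds of blocks in $U$.

- Blocks reassigned to $P^*$ contribute zero.
- Blocks reassigned to some $P_{Q'}$ lie in $B(v,h_{j+1}/\Gamma)$. The cluster $Q'$ meets $B(v,\Gamma h_j+1)\subseteq B(v,h_{j+1}/2)$ and leaves $D_{j+1}$. By (S.10) with $h=h_{j+1}$, these blocks contribute at most $C$ in total.
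- The remaining blocks lie in $D_j$ and belong to clusters that leave $B(v,\Gamma h_j)$. By (S.10) with $h=\Gamma h_j$, they also contribute at most $C$.

*Step 4: iteration.* Let $a=1-1/p$, $R_0=\frac12\Lambda\,\mathbb I(\mathcal C_0\ne\emptyset)$, and $R_j=0$ for $j\ge1$. Define
$$X_j=\log\big\langle\mathbb I_\Omega e^{-\ell_{D_j}+aR_j}\big\rangle.$$
The rule at level $j$ has $R_j\le\Lambda|S|/2$. So Lemma S.6 bounds the first term in Lemma S.4(b) by $1$. With (S.9) and Step 3, we obtain
$$X_j\le p^{-1}X_{j+1}+C\log n\qquad(0\le j<J).$$
By (S.4), $X_J\le C\Lambda^2$. Since $p^{-J}\le\Lambda^{-2}$, it follows that $X_0\le C\log n$.

Lemma S.4(a) now gives $\langle\mathbb I_\Omega e^{aR_0}\rangle\le n^C$. The constant does not depend on $A$, so for $A$ large,
$$\Pi(\Omega\cap\{\mathcal C_0\neq\emptyset\}\mid\mathfrak D)\le n^Ce^{-a\Lambda/2}\le n^{-9}.$$

*Step 5: conclusion.* On $\Omega\cap\{\mathcal C_0=\emptyset\}$, the cluster containing $v$ leaves $B(v,\Gamma h_0)$. Recall that $h_0\ge KH/(2L)$ and that $v$ lies within distance $H$ of $s_v$. By (S.10),
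$$\sup_v\|\beta-\beta_0\|_1\le\frac{C\sigma K}{h_0\sqrt n}+\delta\le CL\delta.$$
This cluster has at least $c(\Gamma h_0/\Lambda)^2\ge ch_0^2$ blocks, hence area at least $c(H/L)^2$.

For each $v$, the exceptional noise events within $\mathcal A$ have total probability $O(n^{-8})$, and the exceptional posterior probability is $O(n^{-9})$. A union bound over the blocks completes the proof. ∎

**Proof of Corollary 1.** Here $\sigma L_n=n^{o(1)}$. For part 1, take $H=\min\{n^{-1/(2r(s)+2)},w(s)/2\}$ in the definition of $\rho_n(s)$. Part 2 follows from $\|\beta(s)-\beta_0(s)\|_\infty\le t$. ∎

## S.6 Proof of Proposition 1

Take $f=0$ throughout.

*Part 1.* On $\mathcal A$, Lemma S.1(b) gives $Z\ge\Pi(k=1)e^{-\Lambda/8}$. Also $\Pi(k\ge2)\le\lambda\Pi(k=1)$. By (S.3), for $c_0$ small,
$$\mathbb E\int_{k\ge2}e^{\ell_V}d\Pi\le\Pi(k\ge2)e^{Cc_0\Lambda}\le\Pi(k=1)e^{-7\Lambda/8}.$$
Markov's inequality proves the first assertion.

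For the second, let $\psi$ be a nonzero smooth function supported in $(0,1)^2$. Put $H=(\Lambda/n)^{1/(2r+2)}$ and $\mu_0(s)=c'H^r\psi(s/H)$. For small $c'$, this function lies in the Hölder ball and satisfies the hypothesis with probability tending to one. The posterior then concentrates on single polynomials of degree at most $m$. By scaling, each of these is at sup distance at least $cH^r$ from $\mu_0$.

*Part 2.* Let $\xi_u$ be the sum of the noise in block $u$, and $n_u$ its number of observations. By Lemma S.7, $n_u$ is of order $n/K^2$. Also $K\to\infty$.

Build two interlocking clusters. The first contains the first column and the interior columns of all rows congruent to $1$ modulo $4$. The second contains the last column and the interior columns of all rows congruent to $3$. Every remaining block below the top row is adjacent to both, and we assign it to the first exactly when $\xi_u>0$. Any remaining top-row block joins the block beneath it.

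Give the clusters signs $+$ and $-$. With probability tending to one, $\sum_u\pm\xi_u\ge c\sigma_0K\sqrt n$. The two maximized log-likelihood ratios therefore sum to at least $c^2\sigma_0^2K^2/(2\sigma^2)$. Lemma S.1 holds for any fixed $\sigma$, and $\tau(V)\le4^{K^2}$, $\Pi(k=1)\ge1/2$ and $\Lambda\le K^2$. So for $c_0$ small,
$$\log Z\ge\frac{c^2\sigma_0^2K^2}{2\sigma^2}-CK^2\ge\frac{c_4\sigma_0^2K^2}{\sigma^2}.$$

On the other hand, $\sum_u\xi_u^2/n_u\le4\sigma_0^2K^2$ with probability tending to one. Every $\mu$ that is constant on blocks then satisfies
$$\ell_V(\mu)\le2\sigma_0K\sigma^{-2}\Big\{\sum_i\mu^2(s_i)\Big\}^{1/2}.$$
Hence the posterior probability of $\sum_i\mu^2(s_i)\le(c_4\sigma_0K/4)^2$ tends to zero. Finally, $K^2/n\ge\Lambda^{-3}$. ∎
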